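# Sequential Stochastic Learning in Signaling Games: A Short Proof that Pure Limits Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearer (2025) introduced a sequential reinforcement learning rule, Model B, for the Lewis signaling game with $N$ states and $N$ signals. The theorem of his appendix says that if all urn proportions converge to 0 or 1, then the limit is almost surely an optimal signaling system. His argument is completed for $N=2$ and asserted for larger $N$. We give a short proof for every $N$, all positive state probabilities and all positive initial urns, assuming only that the players' strategies have pure limits. The only probabilistic tool in this proof is Lévy's conditional Borel–Cantelli lemma. Shearer's abstract and main text claim more, namely almost sure optimal signaling with no convergence hypothesis, which his appendix does not establish. We prove that stronger claim for $N=2$. We do not prove it for $N\ge3$, where our only unconditional result is that every signaling system is the limit with positive probability.

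**Keywords:** Lewis Signaling Game; Reinforcement Learning; Optimal Signaling Systems; Urn Models; Conditional Borel–Cantelli Lemma

## Introduction

The Lewis signaling game (LSG) asks how signals can acquire meanings without prior agreement (Lewis, 1969). Nature selects one of $N$ states, a *sender* who sees the state selects one of $N$ signals, and a *receiver* who sees only the signal selects one of $N$ actions. Both are rewarded when the action matches the state. They succeed every time exactly when the sender encodes states by a permutation and the receiver decodes by its inverse. Such a pair of strategies is an optimal *signaling system*.

In repeated play, a simple way to learn is to draw choices from urns and add a ball for each choice that succeeds (Roth & Erev, 1995). Whether this leads to a signaling system depends on how the urns are arranged.

### Suboptimal limits and earlier work

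In the standard arrangement, Model A, the sender has an urn of signals for each state and the receiver has an urn of actions for each signal. With two equiprobable states it almost surely finds a signaling system (Argiento, Pemantle, Skyrms, & Volkov, 2009). With more equiprobable states, several states end up sharing a signal with positive probability (Hu, Skyrms, & Tarrès, 2011).

Shearer (2025) proposed Model B to avoid such pooling. Its players go through their options in a fixed order, accepting or rejecting each. Related rules appear in models of grammar (Wechsler, Shearer, & Erk, 2025). Shearer's is the only earlier convergence argument for Model B that we know of.

## The sequential learning model for LSGs

### Model B

State $i$ occurs with probability $p_i>0$, independently in each game. The sender's urn for signal $j$ holds a weight $c_{ij}$ of balls marked with state $i$. The receiver's urn for action $i$ holds a weight $d_{ij}$ of balls marked with signal $j$. The initial weights $c^0_{ij},d^0_{ij}$ are arbitrary positive numbers.

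On seeing state $i$, the sender draws with replacement from urns $1,2,\dots$ and sends the first signal whose urn yields $i$. On seeing signal $j$, the receiver likewise takes the first action whose urn yields $j$. A player who exhausts the urns does nothing. If state $i$ leads to signal $j$ and then to action $i$, the pair $(i,j)$ is *reinforced*: both $c_{ij}$ and $d_{ij}$ increase by 1. Otherwise the urns are unchanged.

### Notation and lateral inhibition

Let $m_{ij}$ count the reinforcements of $(i,j)$ in the first $n$ games. We usually omit $n$, and limits are as $n\to\infty$. Put

$$C_j=\sum_i c_{ij},\qquad D_i=\sum_j d_{ij},\qquad x_{ij}=\frac{c_{ij}}{C_j},\qquad y_{ij}=\frac{d_{ij}}{D_i},$$

$$U_{ij}=\prod_{k<j}(1-x_{ik}),\qquad V_{ij}=\prod_{k<i}(1-y_{kj}).$$

The *strategies* are $s_{ij}=x_{ij}U_{ij}$, the probability of signal $j$ given state $i$, and $r_{ij}=y_{ij}V_{ij}$, the probability of action $i$ given signal $j$. Given the past, the next game reinforces $(i,j)$ with probability

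$$p_{ij}=p_i\,s_{ij}\,r_{ij}.$$

The factors $U$ and $V$ express lateral inhibition: an option that is usually accepted keeps later ones from being tried.

## Theoretical Results for Model B

Following Shearer, a scenario (sample path) *converges* if every $x_{ij}$ and $y_{ij}$ tends to 0 or 1. We say it *settles* if every $s_{ij}$ and $r_{ij}$ tends to 0 or 1. Every convergent scenario settles. The definition of settling allows a player to fall silent, and it places no condition on draws that are no longer made.

Theorem 1, the main result, shows for every $N$ that almost every scenario that settles converges to an optimal signaling system. It contains Theorems 1 and 2 of Shearer (2025), together with the extension to all $N$ asserted in his appendix.

We keep Shearer's overall plan: first show that the players agree, then use a polynomial rate to exclude a redundant signal. He carries it out with one-step estimates for ratios of counts, a nested induction, repeated passage to subsets of the event of convergence, and a separate calculation for $N=2$. We instead discard one null set at the start and read off the logarithm of each count as a series. After that the proof is deterministic. It consists of a comparison of two series, a minimal counterexample and a counting argument, none of which grows with $N$.

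Comparing logarithms of counts with their compensators is a familiar device for reinforced processes (Tarrès, 2004; see also Pemantle, 2007). Our Lemma 1 is a pathwise version of the elimination of dominated strategies in Beggs (2005).

Removing the hypothesis requires a further argument, because mixed proportions can reproduce themselves on average. For example, take $N=2$ and $p_1=p_2=1/2$, with both players' weights for the pairs $11,12,21,22$ in the limiting proportions $1:1:1:0$. The reinforcement probabilities are then $1/8,1/8,1/8,0$.

Theorem 2 removes the hypothesis for $N=2$. It uses Rubin's continuous time embedding (Davis, 1990) and monotonicity in a single waiting time, an idea used for reinforced walks by Tarrès (2011). Theorem 3 shows for every $N$ that each signaling system has positive probability, as Hu et al. (2011) did for Model A with equiprobable states. Neither result is needed for Theorem 1.

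## Conclusion

In every $N\times N$ LSG with positive state probabilities and positive initial weights, Model B almost surely has no pure limit other than an optimal signaling system. For $N=2$ it reaches such a system almost surely. For $N\ge3$ we fall short of the unconditional claim in Shearer's abstract. By Theorem 1, that claim is equivalent to the statement that almost every scenario settles, which is proved neither there nor here.

## Appendix: theorems and proofs for Model B

For a permutation $\sigma$, a scenario *converges to the signaling system* $\sigma$ if $x_{i\sigma(i)}\to1$ and $y_{i\sigma(i)}\to1$ for all $i$. Then $x,y,s,r$ all tend to the permutation matrix of $\sigma$, and the probability of success tends to 1. A pair $(i,j)$ is *off* $\sigma$ if $j\ne\sigma(i)$.

The products defining $U$ and $V$ telescope, giving

$$U_{ij}=1-\sum_{k<j}s_{ik},\qquad V_{ij}=1-\sum_{k<i}r_{kj},\qquad \sum_k s_{ik}\le1,\qquad \sum_k r_{kj}\le1. \tag{1}$$

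For nondecreasing sequences, write $A_n\approx B_n$ if both are bounded, or both are unbounded and $A_n/B_n\to1$. We use the following standard result.

**Lévy's lemma** (see Freedman, 1973). *If $(Z_t)$ is adapted to a filtration $(\mathcal F_t)$ and $0\le Z_t\le K$ for a constant $K$, then almost surely $\sum_{t\le n}Z_t\approx\sum_{t\le n}\mathbb E[Z_t\mid\mathcal F_{t-1}]$.*

Apply it to the indicator that game $t$ reinforces $(i,j)$. Apply it also to this indicator divided by the value of $c_{ij}$ before that game. These quotients sum to

$$\sum_{0\le \ell<m_{ij}}\frac1{c^0_{ij}+\ell}=\log c_{ij}+O(1).$$

Doing the same with $d_{ij}$, we find that almost surely, for all $i,j$,

$$m_{ij}\approx\sum p_{ij},\qquad \log c_{ij}\approx\sum\frac{p_iU_{ij}r_{ij}}{C_j},\qquad \log d_{ij}\approx\sum\frac{p_iV_{ij}s_{ij}}{D_i}, \tag{2}$$

where the sums run over times $0,\dots,n-1$. Constants in $O(\cdot)$ may depend on the scenario.

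**Lemma 1** *In any scenario satisfying (2):*

*a) If $s_{ij}\to1$ and $V_{ij}\to1$, then $1-y_{ij}=O(d_{ij}^{-2/3})\to0$.*

*b) If $r_{ij}\to1$ and $U_{ij}\to1$, then $1-x_{ij}=O(c_{ij}^{-2/3})\to0$.*

**Proof:** a) Since $D_i$ grows by at most 1 per game, the sum over time $L=\sum 1/D_i$ tends to infinity. By (1), $s_{ik}\to0$ for $k\ne j$. So (2) gives

$$\log d_{ij}\sim p_iL,\qquad \log d_{ik}=o(L)\quad(k\ne j).$$

Hence $d_{ij}\to\infty$, and eventually $d_{ik}\le d_{ij}^{1/3}$ for all $k\ne j$. Then $1-y_{ij}\le N d_{ij}^{-2/3}$.

b) Take $L=\sum1/C_j$. By (1), $r_{kj}\to0$ for $k\ne i$, so $\log c_{ij}\sim p_iL$ and $\log c_{kj}=o(L)$. Conclude as in a). ■

**Theorem 1** *Consider Model B for any $N$, with positive state probabilities and positive initial weights. Almost every scenario that settles, and in particular almost every scenario that converges, converges to an optimal signaling system.*

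**Proof:** Fix a scenario that settles and satisfies (2).

**Step 1:** *For all $i,j$, the limits of $s_{ij}$ and $r_{ij}$ are equal.*

Otherwise take a counterexample with $i+j$ least. Suppose $s_{ij}\to1$ and $r_{ij}\to0$. Then $x_{ij}\to1$, so $s_{kj}\le x_{kj}\to0$ for $k<i$. By minimality $r_{kj}\to0$ for $k<i$, so $V_{ij}\to1$ by (1). Lemma 1a now gives $r_{ij}=y_{ij}V_{ij}\to1$, a contradiction. The opposite case is the same with the players exchanged and Lemma 1b.

Call $(i,j)$ *matched* if the common limit is 1. By (1), each state and each signal belongs to at most one matched pair. For a matched pair, $x_{ij},y_{ij},U_{ij},V_{ij}$ all tend to 1.

**Step 2:** *If $(i,j)$ is matched and $k>j$, then $c_{ik}$ is bounded.*

Since $p_{ij}\to p_i$, (2) gives $c_{ij}\sim d_{ij}\sim p_in$. By Lemma 1b,

$$\frac{s_{ik}}{D_i}\le\frac{1-x_{ij}}{d_{ij}}=O(n^{-5/3}).$$

This is summable, so $d_{ik}$ is bounded by (2). The difference $c_{ik}-d_{ik}$ is constant.

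**Step 3:** *Every signal is matched.*

Suppose signal $k$ is unmatched. For each state $i$ there are two cases.

- If $i$ is matched to a signal before $k$, then $c_{ik}$ is bounded by Step 2.
- Otherwise $U_{ik}\to1$ by (1), so $x_{ik}=s_{ik}/U_{ik}\to0$.

There are as many states as signals, so some state $i$ is unmatched and falls in the second case. For that state $c^0_{ik}/C_k\le x_{ik}\to0$, which forces $C_k\to\infty$. But then $x_{ik}\to0$ for the states in the first case too. This contradicts $\sum_i x_{ik}=1$.

The matched pairs therefore form a permutation, along which $x$ and $y$ tend to 1. ■

The remaining results make no convergence hypothesis.

**Lemma 2** *In any scenario satisfying (2), if $m_{ij}$ is bounded for every pair off $\sigma$, then the scenario converges to $\sigma$.*

**Proof:** For some $\delta>0$ we have $x_{i\sigma(i)},y_{i\sigma(i)}\ge\delta$ for all $i$ at all times. Hence $1-x_{ij}\ge\delta$ and $1-y_{ij}\ge\delta$ off $\sigma$, and

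$$p_{i\sigma(i)}\ge p_i\delta^{2N}. \tag{3}$$

By (2), every $m_{i\sigma(i)}$ tends to infinity, while the other counts stay bounded. ■

**Theorem 2** *For $N=2$, with any positive state probabilities and positive initial weights, Model B almost surely converges to an optimal signaling system.*

**Proof:** Call it a *tie* if $m_{11}+m_{22}$ and $m_{12}+m_{21}$ are both unbounded. By Lemma 2, it suffices to show that ties have probability zero.

**Step 1:** *We pass to continuous time.*

A tie depends only on the sequence of reinforced pairs. This sequence is almost surely infinite, and each term is chosen with probabilities proportional to the current $p_{ij}$. It therefore has the law of the sequence of jumps of a continuous time chain with rates $q_{ij}=C_1D_1p_{ij}$. Explicitly,

$$\begin{aligned}
q_{11}&=p_1\,c_{11}d_{11}, & q_{12}&=p_1\,x_{12}\,c_{21}d_{12},\\
q_{22}&=p_2\,(1-x_{12})(1-y_{21})\,c_{11}d_{11},\qquad & q_{21}&=p_2\,y_{21}\,c_{21}d_{12},
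\end{aligned}$$

where $x_{12}=c_{12}/(c_{12}+c_{22})$ and $y_{21}=d_{21}/(d_{21}+d_{22})$.

The rate $q_{11}$ depends only on $m_{11}$. So we construct $m_{11}$ from independent exponential waiting times $h_0,h_1,\dots$, where $h_\ell$ has rate $p_1(c^0_{11}+\ell)(d^0_{11}+\ell)$. Their sum $T$ has finite mean, so it is almost surely finite.

Give each of the other three pairs an independent unit rate Poisson process on $[0,\infty)^2$. At a point $(t,u)$ of its process, $m_{ij}$ increases by 1 if $u\le q_{ij}(t-)$. This defines the chain up to the first accumulation time $\zeta\le T$ of its jumps.

If $\zeta<T$, then $m_{11}$ and hence $q_{22}$ are bounded on $[0,\zeta)$. A bounded rectangle contains finitely many Poisson points, so $m_{22}$ is bounded too. Thus a tie requires $\zeta=T$.

**Step 2:** *With all other randomness fixed, at most one value of $h_0$ gives a tie.*

Suppose $h_0<h_0'$ both do, and mark the second run with primes. Then $\zeta=T<T'=\zeta'$. On $[0,T)$ we claim

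$$m'_{11}\le m_{11},\qquad m'_{22}\le m_{22},\qquad m'_{12}\ge m_{12},\qquad m'_{21}\ge m_{21}.$$

The first inequality holds because $m'_{11}$ is a delayed copy of $m_{11}$. While all four hold, the formulas for the rates give $q'_{22}\le q_{22}$, $q'_{12}\ge q_{12}$ and $q'_{21}\ge q_{21}$. So every Poisson point preserves the inequalities, and the claim follows by induction over the jumps of the two runs.

Since the first run ties, $m'_{12}+m'_{21}\ge m_{12}+m_{21}\to\infty$ as $t\uparrow T$. Hence $\zeta'\le T$, a contradiction.

Finally, $h_0$ has a density and is independent of the other randomness. By Fubini's theorem, ties have probability zero. ■

**Theorem 3** *For any $N$, any positive state probabilities and positive initial weights, and any permutation $\sigma$, Model B converges to $\sigma$ with positive probability.*

**Proof:** Let $\varepsilon_n<1$ be the sum of $p_{ij}$ over pairs off $\sigma$ at time $n$. Let $\widehat{\mathbb P}$ be the law of the chain obtained by deleting those transitions and dividing the remaining transition probabilities by $1-\varepsilon_n$.

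Under $\widehat{\mathbb P}$ the weights off $\sigma$ are constant, so (3) holds, and $(i,\sigma(i))$ is reinforced with conditional probability at least $p_i\delta^{2N}$. By Lévy's lemma, every $C_j$ and $D_i$ almost surely grows linearly. For pairs off $\sigma$ we then have

$$p_{ij}\le x_{ij}y_{ij}=\frac{c^0_{ij}d^0_{ij}}{C_jD_i}=O(n^{-2}).$$

So $\sum_n\varepsilon_n<\infty$ almost surely under $\widehat{\mathbb P}$. Multiplying transition probabilities along finite paths and passing to the limit gives

$$\mathbb P(\text{no pair off }\sigma\text{ is ever reinforced})=\widehat{\mathbb E}\prod_{n\ge0}(1-\varepsilon_n)>0.$$

Lemma 2 applies almost surely on this event. ■
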